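# Single-Item Lotteries with a Message-Blind Intermediary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller with one item and independent bidders ordinarily has no use for lotteries. We show that they can be worth an unbounded factor when a monopolist intermediary sells access to the seller. We work in the seller-first model of Liu, Rubinstein, Tas, Weinberg and Zhang, under their assumption that the intermediary's auction cannot depend on the messages it forwards. They show that a deterministic seller keeps only a $\Theta(\alpha)$ share of the optimal revenue in the worst case over $\alpha$-strongly regular bidders, and they state that randomization does not help. The latter statement holds for an intermediary that can price the winner's choice of lottery, but fails under their assumption.

We determine what lotteries achieve for risk-neutral bidders with independent, finite-mean values. For i.i.d. bidders, regular or not, the seller can secure a $1/e$ share, and this is tight for every number of bidders. For non-identical $\alpha$-strongly regular bidders, the worst-case share is $(1+o(1))\sqrt\alpha$ as $\alpha\to0$. With $n$ such bidders it is $\Theta(\sqrt\alpha+1/n)$. The impossibility results cover all randomized seller mechanisms.

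## 1 Introduction

In Myerson's theory, a deterministic auction is optimal for selling a single item [Mye81]. Liu et al. [LRT+26] ask what remains of the seller's revenue when all bids pass through a revenue-maximizing intermediary, such as an online platform or a block proposer. In their seller-first model, the seller commits to a mechanism, and the intermediary then auctions the right to choose the bids that this mechanism receives. Every deterministic mechanism reduces to a posted price, which the intermediary marks up. For regular distributions, the markup can destroy almost all of the seller's revenue.

In this work, we ask how much of this loss the seller can avoid. Theorem 3.9 of [LRT+26] states that lotteries avoid none of it. Its proof lets the intermediary decide which lottery the winner receives. Their Assumption 2.1, however, leaves the forwarded message to the winner and forbids fees that depend on it. We call an intermediary that obeys this assumption *message-blind*.

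The distinction is immaterial against a posted price, where all winners send the same message. Against lotteries it is decisive. A free lottery makes access valuable to low-value bidders, so the intermediary keeps its fee low in order to serve them. High-value bidders enter at the same fee and then pay the seller for better odds.

### 1.1 Contributions

We give tight bounds on the seller's *share*: its revenue against a best-responding, message-blind intermediary, divided by the optimal revenue without an intermediary. Throughout, values are independent with finite means, and bidders evaluate lotteries in expectation. Appendix A tabulates the results.

#### 1.1.1 Identical Bidders

On the hard instance of [LRT+26], where the share of every posted price tends to zero, a menu of two options already has share $1/4$ (Theorem 2.3). With a continuum of options, the seller obtains a $1/e$ share for any number of i.i.d. bidders, without any regularity (Theorem 3.2). The previous guarantee was $(1-1/e)c(\alpha)$ for $\alpha$-strongly regular bidders, where $c(\alpha)=\alpha^{1/(1-\alpha)}\le1/e$. We also show that no constant above $1/e$ is possible, for any number of bidders (Theorem 3.3).

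#### 1.1.2 Non-Identical Bidders

All bidders face the same menu, and this limits the seller when their distributions differ. We construct $\alpha$-strongly regular bidders against whom every randomized mechanism has share at most $\sqrt\alpha+O(\alpha\log(1/\alpha))$ (Theorem 4.2). We match this with a guarantee of $\sqrt\alpha-O(\alpha\log(1/\alpha))$ (Theorem 4.3). Lotteries therefore improve the worst case from order $\alpha$ to $\sqrt\alpha$, with leading constant exactly one.

For $n$ bidders, the worst case is $\Theta(\sqrt\alpha+1/n)$ (Theorem 4.6). So the impossibility for regular distributions survives randomization, but it takes many non-identical bidders rather than one.

### 1.2 Related Work

Auctions with intermediaries were studied by Feldman et al. [FMMP10]. Aggarwal et al. [ABGP22] give posted-price guarantees for i.i.d. strongly regular bidders that hold across a range of intermediary behaviors. The closest work is [LRT+26], from which we take the model and the truncated Pareto distributions used in our examples. The guarantees in both papers vanish at least linearly as $\alpha\to0$.

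Lucier and Saxena [LS25] use lotteries to help a Stackelberg leader who competes with a second seller for one buyer (see also [BGLS26]). They prove a $1/4$ guarantee under regularity and a $1/e$ upper bound, which is attained if the follower must post a price. Their follower sells a substitute, whereas ours runs an optimal multi-bidder auction for access to the leader.

Our menu for identical bidders adapts an idea from information design: an equal-revenue demand curve keeps a monopolist willing to charge a low price [RS17, CS20]. The constant $1/e$ also arises in [CS20]. Placing bidders at geometrically spaced scales is a standard way to defeat anonymous prices [AHN+19]. Here the bound must hold against all menus, and the sharp constant needs a different spacing.

### 1.3 Discussion

Message-blindness is a real restriction. It fits settings where messages are encrypted to the seller, fees are settled independently of the seller's outcome, and the intermediary cannot buy and resell the item. If the intermediary can choose and price the winner's lottery, the argument of [LRT+26] applies and our guarantees do not. Thus neither message privacy nor randomization helps the seller alone, while together they can be worth an unbounded factor. We do not determine the exact worst-case share at a fixed $\alpha>0$.

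### 1.4 Outline

Section 2 describes the game and gives the two-option example. Sections 3 and 4 treat identical and non-identical bidders. Proofs omitted from the text are in Appendices C–E.

## 2 Model

A seller has one item. Bidder $i\in[n]$ is risk-neutral and has a private value $v_i\ge0$, drawn independently from a public distribution $F_i$ with finite mean. We write $S_i(t)=\Pr[v_i\ge t]$. The benchmark $\mathsf{OptRev}>0$ is the revenue of Myerson's auction without an intermediary.

Let $W_i$ be the ironed virtual value of bidder $i$, and let $M=\max\{0,W_1,\dots,W_n\}$, so that $\mathsf{OptRev}=\mathbf E[M]$. The monopoly profit from bidder $i$ at cost $w\ge0$ is
$$m_i(w)=\max_t\,(t-w)^+S_i(t)=\mathbf E[(W_i-w)^+].$$
Appendix B recalls these notions and $\alpha$-strong regularity.

### 2.1 The Seller-Intermediary Game

The seller commits to a possibly randomized mechanism. The intermediary observes it and chooses an auction subject to the following restriction, which is Assumption 2.1 of [LRT+26].

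**Assumption 2.1.** The intermediary selects at most one bidder, who then chooses the entire bid vector sent to the seller. The selection and the fees are determined by the bids in the intermediary's own auction. They do not depend on the vector the winner sends.

Each bid vector gives the winner some probability $x$ of receiving the item, at some expected price $\beta$. The seller's mechanism is therefore a *menu* of options $(x,\beta)\in[0,1]\times\mathbb R_{\ge0}$, which includes $(0,0)$ and is the same for every winner. We take the menu to be closed, and break the winner's ties toward larger $x$.

A bidder with value $v$ values access at
$$u(v)=\max_{(x,\beta)}\,(xv-\beta).$$
The function $u$ is convex, nondecreasing and $1$-Lipschitz, with $u(0)=0$. The chosen probability $x(v)$ is its right derivative, and the payment is $\beta(v)=vx(v)-u(v)$. Conversely, every such $u$ is implemented by offering these options, so we identify a menu with its function $u$. There is a measure $\mu$ on $[0,\infty)$, of mass at most one, with
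$$x(v)=\mu([0,v]),\qquad \beta(v)=\int_{[0,v]}p\,d\mu(p).\tag{1}$$
A posted price $p$ is the menu $u(v)=(v-p)^+$.

### 2.2 Best Response for the Intermediary

A *best response* to $u$ is a revenue-optimal, Bayesian incentive compatible and individually rational auction for the values $u(v_1),\dots,u(v_n)$. Individual rationality is thus in expectation over the seller's coins. The seller's revenue $\mathsf{SelRev}$ is the expected payment $\beta(v_i)$ made by the winner. We define
$$\mathsf{Share}=\sup_u\ \inf_{\text{best responses}}\ \mathsf{SelRev}/\mathsf{OptRev}.$$
All our upper and lower bounds hold for every best response, so the intermediary's tie-breaking plays no role.

Let $t_i^-$ and $t_i^+$ be the smallest and largest maximizers of $u(t)S_i(t)$. If this function is identically zero, set $t_i^-=0$ and $t_i^+=\infty$.

**Lemma 2.2.** For every menu $u$ and every best response:

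1. $\mathsf{SelRev}\le\sum_i\mathbf E[\beta(v_i)\mathbf 1[v_i\ge t_i^-]]$.
2. If $u(\theta)=0$ for some $\theta>0$, then $\mathsf{SelRev}\ge(1-\mathsf{OptRev}/\theta)\sum_i\mathbf E[\beta(v_i)\mathbf 1[v_i\ge t_i^+]]$.
3. If $u$ is a posted price $p$, then $\mathsf{SelRev}\ge p\Pr[M>p]$.

For $\varepsilon>0$ and $1<H\le\infty$, let $F_{\varepsilon,H}$ be the distribution on $[1,H]$ with $S(t)=t^{-1-\varepsilon}$. It has an atom at $H$ if $H$ is finite. Below $H$ its virtual value is $\alpha v$, where $\alpha=\varepsilon/(1+\varepsilon)$, and it is $\alpha$-strongly regular.

**Theorem 2.3.** Consider one bidder with distribution $F_{\varepsilon,H}$, where $H\ge2^{1/\varepsilon}$, so that $\mathsf{OptRev}=1$. Every posted price earns at most $\max\{\alpha,H^{-\varepsilon}\}$, while a menu with two nonzero options earns $1/4$.

*Proof.* Against a price $p<H$, the intermediary admits the values at or above $t=\min\{H,\max\{1,p/\alpha\}\}$. If $t<H$, the seller earns $pS(t)\le\alpha tS(t)\le\alpha$. If $t=H$, or if $p\ge H$, it earns at most $HS(H)=H^{-\varepsilon}$.

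Now let $P=2^{1/\varepsilon}$, and offer $(1/2,0)$ and $(1,P/2)$. Then $u(v)=v/2+(v-P)^+/2$. The product $u(t)S(t)$ equals $t/2$ on $[0,1]$ and $t^{-\varepsilon}/2$ on $[1,P]$. Beyond $P$ it is at most $t^{-\varepsilon}<1/2$. Its unique maximizer is $t=1$, so the intermediary charges $1/2$ and admits every value. The seller earns $(P/2)S(P)=1/4$. ∎

For small $\varepsilon$ and large $H$, this shows that Theorem 3.9 of [LRT+26] does not hold under Assumption 2.1.

## 3 Identical Bidders

In this section all bidders have the same distribution, and we drop the subscripts on $S$ and $m$.

### 3.1 Best Response for the Intermediary

Fix $P>0$ with $m(P)>0$. The *flattening menu* $u_P$ consists of $(0,0)$ and the options
$$\left(\frac{m(P)}{m(w)},\ \frac{m(P)}{m(w)}\,w\right),\qquad w\in[0,P].$$
Option $w$ sells at unit price $w$. Its quantity is set so that, were it the only option, the intermediary would earn exactly $m(P)$ from a single bidder. This makes the intermediary indifferent over a range of fees, and a small free lottery breaks the indifference.

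Define $g(w)=w\,m(P)/m(w)$ on $[0,P]$, and $g(w)=P$ for $w\ge P$.

**Lemma 3.1.** Let $\eta\in(0,1)$, and suppose the seller offers $(1-\eta)u_P(v)+\eta v$. Almost surely, whenever $M>0$, every best response selects a bidder with $W_i=M$. Moreover, $\mathsf{SelRev}\ge(1-\eta)\mathbf E[g(M)]$.

In other words, the intermediary hands out access as Myerson's auction would hand out the item, with no increase in the reserve.

### 3.2 Revenue Guarantees

**Theorem 3.2.** For any number of i.i.d. bidders with finite mean, there is a menu such that $\mathsf{SelRev}\ge\mathsf{OptRev}/e$ under every best response.

The proof chooses $P$ so that $n\,m(P)=\mathsf{OptRev}/e$. The constant is optimal even for regular distributions.

**Theorem 3.3.** Fix $n$, and let all bidders have distribution $F_{\varepsilon,\infty}$. Every menu and best response satisfy $\mathsf{SelRev}\le n(1+\varepsilon)/e$, while $\mathsf{OptRev}\to n$ as $\varepsilon\to0$.

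## 4 Non-Identical Bidders

In this section, all constants hidden by asymptotic notation are absolute.

### 4.1 Impossibility Results

For truncated Pareto bidders, the revenue of an arbitrary menu is bounded by a one-dimensional maximum.

**Lemma 4.1.** Suppose $F_i=F_{\varepsilon,H_i}$ with every $H_i$ finite. Then $\mathsf{OptRev}\ge(1-\sum_i1/H_i)\sum_iH_i^{-\varepsilon}$, and every menu and best response satisfy
$$\mathsf{SelRev}\le\sup_{p\ge1}\sum_{i:\,H_i\ge p}\left(\frac p{H_i}+\varepsilon(1+\varepsilon)\ln\frac{H_i}p\right).$$

The first term accounts for payments at the atoms, and is large when many truncation points lie just above $p$. The second accounts for payments below the atoms, and is large when many lie far above $p$. We balance the two by letting the fraction of surviving bidders fall like a cosine in $\ln p$.

**Theorem 4.2.** For all sufficiently small $\alpha>0$, there are $\lceil1/\alpha\rceil$ bidders with $\alpha$-strongly regular distributions such that every menu and best response satisfy
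$$\mathsf{SelRev}\le\big(\sqrt\alpha+O(\alpha\log(1/\alpha))\big)\,\mathsf{OptRev}.$$

### 4.2 Revenue Guarantees

**Theorem 4.3.** For all sufficiently small $\alpha>0$ and any number of $\alpha$-strongly regular bidders,
$$\mathsf{Share}\ge\sqrt\alpha-O(\alpha\log(1/\alpha)).$$

The proof has two ingredients. First, if posted prices earn little, then most of the optimal revenue comes from very high values, where bidders rarely compete.

**Lemma 4.4.** If $\mathsf{OptRev}=1$, $d>0$ and $\mathsf{Share}\le d\le\theta$, then $\sum_im_i(\theta)\ge1-d(1+\ln(\theta/d))$.

Second, the seller can collect a base price together with about an $\alpha$ fraction of the winner's value, up to a cap. Normalize $\mathsf{OptRev}=1$, and define
$$\theta_0=\frac e\alpha,\qquad\Lambda=\frac{\pi}{2\sqrt\alpha},\qquad L=\theta_0e^\Lambda,\qquad U(v)=\int_0^v\min\{1,(t/L)^\alpha\}\,dt.$$
We use the menus $(U-\theta)^+$ for $\theta\in[\theta_0,L]$. For $s\in[0,\Lambda]$, let
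$$G_i(\theta)=\max_t\,(U(t)-\theta)^+S_i(t),\qquad y(s)=\sum_iG_i(\theta_0e^s),\qquad T(s)=\int_s^\Lambda y(z)\,dz.$$

**Lemma 4.5.** Under the hypotheses of Theorem 4.3, with $\mathsf{OptRev}=1$, almost every $s\in[0,\Lambda]$ satisfies
$$-y'(s)+\alpha T(s)\le(1+O(\sqrt\alpha))\,\mathsf{Share}+\alpha\,y(0)\ln(8/\alpha^2).$$

The left side is $T''+\alpha T$. We prove Theorem 4.3 by integrating it against $\cos(\sqrt\alpha\,s)$, the same function that defines the hard instance.

### 4.3 Dependence on the Number of Bidders

**Theorem 4.6.** Any $n$ independent bidders with finite means have $\mathsf{Share}\ge1/(4en)$. For all $n\ge1$ and $\alpha\in[0,1]$, the infimum of $\mathsf{Share}$ over $n$ such bidders with $\alpha$-strongly regular distributions is $\Theta(\sqrt\alpha+1/n)$.

## A Summary of Results

The table lists the seller's worst-case share under Assumption 2.1, for independent values with finite means.

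| Bidders | Deterministic [LRT+26] | Randomized (this paper) |
|---|---|---|
| i.i.d., regular or arbitrary | $0$ | exactly $1/e$ |
| i.i.d., $\alpha$-strongly regular, $\alpha\to0$ | $\Theta(\alpha)$ | $1/e+O(\alpha)$ |
| non-identical, $\alpha$-strongly regular, $\alpha\to0$ | $\Theta(\alpha)$ | $\sqrt\alpha\pm O(\alpha\log(1/\alpha))$ |
| $n$ non-identical, regular or arbitrary | $0$ | $\Theta(1/n)$ |

## B Preliminaries for Revenue Maximization

**Strong regularity.** Let $F$ be supported on an interval, with positive density $f$ in the interior and no atom except possibly at the top endpoint $H$. Its virtual value is $\phi(v)=v-S(v)/f(v)$, with $\phi(H)=H$. It is *$\alpha$-strongly regular* if $\phi(v')-\phi(v)\ge\alpha(v'-v)$ for all $v\le v'$ in the support, and *regular* if this holds with $\alpha=0$. Point masses qualify for every $\alpha$.

Let $r$ be the infimum of the values in the support with $\phi(v)\ge0$. The last part of the next lemma is due to [CR14].

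**Lemma B.1.** Let $F$ be $\alpha$-strongly regular with $0<\alpha<1$. Then:

1. $tS(t)$ is nonincreasing for $t\ge r$.
2. $S(t)/f(t)\le(1-\alpha)t+\alpha r$ at interior points $t>r$.
3. $S(r)\ge c(\alpha)\ge\alpha/e$.

*Proof.* Above $r$ we have $\phi(t)\ge\alpha(t-r)$. This gives part 2, and also part 1 because $(tS)'=-\phi f$. Below $r$ we have $\phi(t)\le-\alpha(r-t)$, so
$$-\ln S(r)\le\int_0^r\frac{dt}{(1-\alpha)t+\alpha r}\le\frac{\ln(1/\alpha)}{1-\alpha}\le1+\ln\frac1\alpha.\qquad∎$$

**Revenue curves.** Write $v_i=V_i(q_i)$, where the $q_i$ are independent and uniform on $(0,1)$, and $V_i(q)=\max\{t:S_i(t)\ge q\}$. Then $v_i\ge t$ exactly when $q_i\le S_i(t)$.

For a menu $u$, let $R_i^u(q)=q\,u(V_i(q))$, with $R_i^u(0)=0$. This function is upper semicontinuous on $[0,1]$; the finite mean gives continuity at $0$. Let $\bar R_i^u$ be its least concave majorant, and call $q$ a *contact point* if the two agree there. We use the following standard facts.

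- The majorant is continuous, and is linear on each interval without contact points.
- For every $w$, the functions $R_i^u(q)-wq$ and $\bar R_i^u(q)-wq$ have the same maximum, and the same smallest and largest maximizers.

The ironed virtual value for access is $\Psi_i=(\bar R_i^u)'(q_i)$. For $u(v)=v$ we write $R_i$, $\bar R_i$ and $W_i$. For $w\ge0$, the maximum of $R_i(q)-wq$ is $m_i(w)$, and its smallest maximizer is $\Pr[W_i>w]$.

**Theorem B.2** ([Mye81]; see [BR89] for the revenue-curve form). A Bayesian incentive compatible, individually rational auction for the values $u(v_i)$ earns at most $\mathbf E[\sum_i\Psi_i\mathbf 1[i\text{ wins}]]$. The optimal revenue is $\mathbf E[\max\{0,\Psi_1,\dots,\Psi_n\}]$, and a deterministic truthful auction attains it.

Consequently, almost surely, every best response selects a bidder with the largest $\Psi_i$ when that value is positive, and never selects a bidder with $\Psi_i<0$. We ignore null events from now on.

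## C Missing Proofs in Section 2

*Proof of Lemma 2.2.* Suppose $\max_tu(t)S_i(t)>0$. The maximizers of $R_i^u$ are then the quantiles $S_i(t)$ of the maximizers $t$ of $u(t)S_i(t)$. Hence $\Psi_i>0$ when $v_i\ge t_i^+$, and $\Psi_i<0$ when $v_i<t_i^-$. If the maximum is zero, then $\Psi_i=0$ always. In both cases, $u(v_i)=0$ implies $\Psi_i\le0$.

Part 1 follows because a bidder with $v_i<t_i^-$ never wins.

For part 2, bidder $i$ wins whenever $v_i\ge t_i^+$ and all other values are below $\theta$. These two events are independent. The second has probability at least $1-\mathsf{OptRev}/\theta$, since posting $\theta$ without an intermediary earns $\theta\Pr[\max_jv_j\ge\theta]\le\mathsf{OptRev}$.

For part 3, we have $R_i^u(q)=(R_i(q)-pq)^+$, whose smallest maximizer is $\Pr[W_i>p]$. So $\Psi_i>0$ whenever $W_i>p$. If $M>p$, there is therefore a winner with $u(v_i)>0$, and she pays $p$. ∎

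## D Missing Proofs in Section 3

*Proof of Lemma 3.1.* Let $K=m(P)$, $q_P=\Pr[W_i>P]$ and $q_0=\Pr[W_i>0]$, so $0<q_P\le q_0$. For $q>0$, option $w$ gives the value $V(q)$ a utility of
$$\frac Kq\cdot\frac{R(q)-wq}{m(w)}\le\frac Kq.\tag{2}$$
Equality holds when $q$ maximizes $R(q)-wq$. In that case option $w$ is optimal for $V(q)$.

*The intermediary's revenue curve.* By (2), option $P$ is optimal for $V(q_P)$. It allocates with probability one, so it is also optimal for all higher values. Thus $R^{u_P}(q)=R(q)-Pq$ for $q\le q_P$.

For $q\ge q_P$, (2) gives $R^{u_P}(q)\le K$. Equality holds at every contact point of $R$ in $[q_P,q_0]$, because $\bar R$ has a supergradient $w\in[0,P]$ there.

Define the concave function
$$C(q)=\int_0^q(\bar R'(z)-P)^+\,dz.$$
It equals $\bar R(q)-Pq$ up to $q_P$, and equals $K$ afterwards. Hence $C_\eta=(1-\eta)C+\eta\bar R$ is a concave majorant of $(1-\eta)R^{u_P}+\eta R$, the revenue curve of the offered menu.

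The two agree at every contact point of $R$ in $[0,q_0]$, including $0$ and $q_0$. On intervals without such points, $\bar R$ is linear, and so is $C_\eta$. The least concave majorant therefore equals $C_\eta$ on $[0,q_0]$. It is maximized at $q_0$, since $C_\eta$ is nonincreasing afterwards. It follows that
$$\Psi_i=(1-\eta)(W_i-P)^++\eta W_i\quad\text{if }W_i>0,$$
and $\Psi_i\le0$ otherwise. The displayed expression is positive and strictly increasing in $W_i$. So the winner has $W_i=M$ whenever $M>0$.

*The winner's payment.* Let $w=\min\{M,P\}$, and let $q^*$ be the largest maximizer of $R(q)-wq$. The winner has $\bar R'(q_i)\ge w$, so $q_i\le q^*$ and $v_i\ge V(q^*)$. By (2), option $w$ is optimal for $V(q^*)$ under $u_P$, and its price is $g(M)$. Payments are nondecreasing in the value, and ties favor the more expensive option. So the winner's payment under $u_P$ is at least $g(M)$. Passing to the offered menu multiplies every payment by $1-\eta$. ∎

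*Proof of Theorem 3.2.* Let $D(w)=n\,m(w)$. This function is continuous and tends to zero, and $D(0)\ge\mathsf{OptRev}$. Choose $P>0$ with $D(P)=\mathsf{OptRev}/e$. Define
$$A(w)=\Pr[W_1>w],\qquad Q(w)=\Pr[M>w]=1-(1-A(w))^n,\qquad I(w)=\int_0^wQ(z)\,dz.$$
Almost everywhere, $D'=-nA$. Since $g(w)=D(P)\,w/D(w)$ on $[0,P]$,
$$\mathbf E[g(M)]=\int_0^Pg'Q\,dw=D(P)\int_0^P\frac{Q\,(D+wnA)}{D^2}\,dw.\tag{3}$$

We claim that almost everywhere on $(0,P)$,
$$\frac{Q\,(D+wnA)}{D^2}>\frac{QD+InA}{D(D+I)}=\frac d{dw}\ln\Big(1+\frac ID\Big).\tag{4}$$
After multiplying by $D^2(D+I)$, the difference between the two sides is
$$QDI+QwnAD+QwnAI-DInA\ \ge\ DI\big(Q(1+nA)-nA\big)+QwnAI,$$
where we used $w\ge I$. The first term on the right is nonnegative, because $(1-A)^n\le e^{-nA}\le1/(1+nA)$. The second is positive, because $m(P)>0$ implies $A>0$ on $[0,P]$. This proves (4).

Finally, $\mathsf{OptRev}=I(P)+\mathbf E[(M-P)^+]\le I(P)+D(P)$. By (3) and (4),
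$$\mathbf E[g(M)]>D(P)\ln\frac{D(P)+I(P)}{D(P)}\ge\frac{\mathsf{OptRev}}e.$$
The inequality is strict, so Lemma 3.1 with a small enough $\eta$ proves the theorem. ∎

The next lemma underlies all our impossibility results.

**Lemma D.1.** Let $v\sim F_{\varepsilon,H}$ and let $u$ be any menu. Put $B=\mathbf E[\beta(v)\mathbf 1[t^-\le v<H]]$. Then $B\le(1+\varepsilon)/e$. If $H$ is finite, then also
$$B\le\varepsilon(1+\varepsilon)\int_{[0,H]}\ln\frac H{\max\{p,1\}}\,d\mu(p).$$

*Proof.* If $u$ vanishes on the support, then $\beta=0$ below $H$, and $B=0$. Otherwise $t=t^-$ lies in $[1,H]$. Let $h(v)=u(v)/v$. Then $h(v)\le x(v)\le1$, and $h'(v)=\beta(v)/v^2\ge0$ almost everywhere.

Let $K=u(t)S(t)=h(t)t^{-\varepsilon}>0$. Optimality of $t$ gives $h(v)v^{-\varepsilon}\le K$ on the support. Therefore
$$B=(1+\varepsilon)\int_t^Hv^{-\varepsilon}h'(v)\,dv\le(1+\varepsilon)K\int_t^H\frac{h'(v)}{h(v)}\,dv=(1+\varepsilon)K\ln\frac{h(H)}{h(t)},$$
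where $h(\infty)$ denotes the limit. Since $h(H)\le1$ and $h(t)\ge K$, this is at most $(1+\varepsilon)K\ln(1/K)\le(1+\varepsilon)/e$.

For finite $H$, we have $h(H)/h(t)\le(H/t)^\varepsilon$ and $K\le x(t)=\mu([0,t])$. So $B\le\varepsilon(1+\varepsilon)\,\mu([0,t])\ln(H/t)$, which is at most the stated integral. ∎

*Proof of Theorem 3.3.* The bound on $\mathsf{SelRev}$ follows from Lemma 2.2(1) and Lemma D.1. For the benchmark, $\mathsf{OptRev}\le n\,m(0)=n$. Without an intermediary, the price $1/\varepsilon$ earns $\varepsilon^{-1}(1-(1-\varepsilon^{1+\varepsilon})^n)$, which tends to $n$. ∎

## E Missing Proofs in Section 4

*Proof of Lemma 4.1.* Without an intermediary, offer the item to each bidder $i$ in turn at price $H_i$. Each bidder is reached with probability at least $1-\sum_j1/H_j$, and then pays $H_i^{-\varepsilon}$ in expectation. This gives the bound on $\mathsf{OptRev}$.

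In the bound of Lemma 2.2(1), the atom of bidder $i$ contributes at most $\beta(H_i)/H_i$. By (1), this equals $\int_{[0,H_i]}(p/H_i)\,d\mu(p)$. Adding the bound of Lemma D.1 and summing over bidders,
$$\mathsf{SelRev}\le\int\sum_{i:\,H_i\ge p}\left(\frac p{H_i}+\varepsilon(1+\varepsilon)\ln\frac{H_i}{\max\{p,1\}}\right)d\mu(p).$$
The integrand at any $p<1$ is at most its value at $p=1$, and $\mu$ has mass at most one. ∎

*Proof of Theorem 4.2.* Let $\sigma=\sqrt\alpha$, $\Lambda=\pi/(2\sigma)$, $n=\lceil1/\alpha\rceil$ and $\varepsilon=\alpha/(1-\alpha)$. Define $s_i\in[0,\Lambda]$ by $\cos(\sigma s_i)=i/n$. Bidder $i$ has distribution $F_{\varepsilon,H_i}$, where $H_i=n^2e^{s_i}$. By Lemma 4.1,
$$\mathsf{OptRev}\ge(1-1/n)\,n\,e^{-\varepsilon(2\ln n+\Lambda)}=(1-O(\sigma))\,n.\tag{5}$$

Let $\gamma(s)$ equal $1$ for $s\le0$, $\cos(\sigma s)$ on $[0,\Lambda]$, and $0$ afterwards. The count $J(s)=|\{i:s_i\ge s\}|$ equals $\lfloor n\gamma(s)\rfloor$.

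Write $p=n^2e^s$ in Lemma 4.1. It suffices to consider $-2\ln n\le s\le\Lambda$. Let $\kappa=\sin(\sigma\max\{s,0\})$. For almost every $z\ge0$ we have $-\gamma'(s+z)\le\sigma\kappa+\alpha z$, and hence
$$\gamma(s)-\gamma(s+z)\le\sigma\kappa z+\alpha z^2/2.$$
The first sum in Lemma 4.1 is therefore
$$\sum_{s_i\ge s}e^{s-s_i}=\int_0^\infty e^{-z}\big(J(s)-J(s+z)\big)\,dz\le1+n(\sigma\kappa+\alpha).$$
The second is
$$\sum_{s_i\ge s}(s_i-s)=\int_s^\infty J(z)\,dz\le n\Big(2\ln n+\frac{1-\kappa}\sigma\Big).$$
Since $\varepsilon(1+\varepsilon)=\alpha/(1-\alpha)^2$ and $1/n\le\alpha$,
$$\frac{\mathsf{SelRev}}n\le\max_{\kappa\in[0,1]}\left(2\alpha+\sigma\kappa+\frac{\sigma(1-\kappa)+2\alpha\ln n}{(1-\alpha)^2}\right)=\sigma+O(\alpha\log(1/\alpha)).$$
Combining this with (5) proves the theorem. ∎

*Proof of Lemma 4.4.* By Lemma 2.2(3), $\Pr[M>p]\le\min\{1,d/p\}$. Hence
$$\sum_im_i(\theta)\ge\mathbf E[(M-\theta)^+]=1-\int_0^\theta\Pr[M>p]\,dp\ge1-d\big(1+\ln(\theta/d)\big).\qquad∎$$

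*Proof of Lemma 4.5.* Let $\lambda=L^{-\alpha}=1-O(\sqrt\alpha)$, and take $\alpha$ small enough that $\lambda\ge1/2$. The definition of $U$ gives
$$\lambda(v-1)\le U(v)\le v,\qquad vU'(v)\le(1+\alpha)U(v),\qquad\lambda\le U'(v)\le1\ \text{ for }v\ge1.\tag{6}$$
Since $r_iS_i(r_i)\le\mathsf{OptRev}=1$, Lemma B.1(3) gives $r_i\le\theta_0$. By Lemma B.1(1), for $t\ge\theta_0$,
$$G_i(t)\le\sup_{z\ge t}zS_i(z)=tS_i(t).\tag{7}$$

Each $G_i$ is convex, nonincreasing and $1$-Lipschitz. Fix $\theta=\theta_0e^s$ at which all of them are differentiable, and offer the menu $u=(U-\theta)^+$. Note that $u(\theta)=0$. Let $\tau=8\theta/\alpha^2$. We claim that for every $i$,
$$\mathbf E[\beta(v_i)\mathbf 1[v_i\ge t_i^+]]\ge-\theta G_i'(\theta)+\alpha\lambda\int_{\min\{\tau,L\}}^L\frac{G_i(t)}t\,dt.\tag{8}$$
If $G_i(\theta)=0$, the right side vanishes. So assume $G_i(\theta)>0$.

*The threshold is at most $\tau$.* Consider an interior point $t\ge\tau$ of the support. By Lemma B.1(2), (6) and $\alpha r_i\le e$, the derivative of $(U-\theta)S_i$ at $t$ is
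$$f_i\cdot\Big(U'\frac{S_i}{f_i}-U+\theta\Big)\le f_i\cdot\big((1-\alpha)tU'+e-U+\theta\big)\le f_i\cdot(\theta+e-\alpha^2U).$$
This is negative, because $U(t)\ge t/4\ge2\theta/\alpha^2$ and $\theta>e$. The support starts at or below $r_i\le\tau$, and $S_i$ is continuous on the support and zero above it. Hence $t_i^+\le\tau$.

*The payments.* For $v\ge t_i^+$ we have $U(v)>\theta$, and so
$$\beta(v)=\theta+vU'(v)-U(v)=\theta+\alpha U(\min\{v,L\}).$$
The left side of (8) therefore equals
$$\theta S_i(t_i^+)+\alpha\int_0^LU'(t)\,S_i(\max\{t,t_i^+\})\,dt.$$
The line $z\mapsto(U(t_i^+)-z)S_i(t_i^+)$ supports $G_i$ at $\theta$, so $S_i(t_i^+)=-G_i'(\theta)$. Restricting the integral to $t\ge\tau$ and applying (6) and (7) proves (8).

Now sum (8) over $i$ and apply Lemma 2.2(2). Since $y$ is nonincreasing and $\ln(\tau/\theta)=\ln(8/\alpha^2)$,
$$\frac{\mathsf{Share}}{1-1/\theta_0}\ge-y'(s)+\alpha\lambda\big(T(s)-y(0)\ln(8/\alpha^2)\big).$$
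Dividing by $\lambda\le1$ and using $-y'(s)\ge0$ gives the lemma. ∎

*Proof of Theorem 4.3.* Scale values so that $\mathsf{OptRev}=1$, and let $\sigma=\sqrt\alpha$. We may assume $\mathsf{Share}\le\sigma$. By (6), $U(t)-\theta_0\ge\lambda(t-3\theta_0)$. Lemma 4.4 then gives
$$y(0)\ge\lambda\sum_im_i(3\theta_0)\ge1-O(\sigma\log(1/\alpha)).\tag{9}$$

The function $y$ is Lipschitz on $[0,\Lambda]$, and $T'=-y$. So almost everywhere,
$$\frac d{ds}\big[-y(s)\cos(\sigma s)+\sigma T(s)\sin(\sigma s)\big]=\big(-y'(s)+\alpha T(s)\big)\cos(\sigma s).$$
The bracket equals $-y(0)$ at $s=0$ and vanishes at $s=\Lambda$. The cosine is nonnegative on $[0,\Lambda]$ and has integral $1/\sigma$. Integrating Lemma 4.5 against it yields
$$\sigma\,y(0)\le(1+O(\sigma))\,\mathsf{Share}+\alpha\,y(0)\ln(8/\alpha^2).$$
Rearranging and using (9),
$$\mathsf{Share}\ge(1-O(\sigma))\,y(0)\big(\sigma-\alpha\ln(8/\alpha^2)\big)\ge\sigma-O(\alpha\log(1/\alpha)).\qquad∎$$

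*Proof of Theorem 4.6.* We prove the guarantees first and then give a matching instance.

*The guarantee $1/(4en)$.* Normalize $\mathsf{OptRev}=1$. If $\mathsf{Share}>1/10$, we are done. Otherwise, Lemma 4.4 with $d=1/10$ and $\theta=2$ gives $\sum_im_i(2)\ge1/2$. Pick $i$ with $m_i(2)\ge1/(2n)$.

A single bidder with value $v'=(v_i-2)^+$ has optimal revenue $m_i(2)$. Let $u_0$ be the menu constructed in Theorem 3.2 for this bidder, with payment rule $\beta_0$ and largest optimal threshold $t^+$. Admitting exactly the values $v'\ge t^+$ is a best response, so
$$\mathbf E[\beta_0(v')\mathbf 1[v'\ge t^+]]\ge m_i(2)/e.$$
In the original market, offer $u(v)=u_0((v-2)^+)$. Then $u(2)=0$, $t_i^+=t^++2$, and $\beta(v)\ge\beta_0(v-2)$ for $v\ge2$. Lemma 2.2(2) gives $\mathsf{SelRev}\ge m_i(2)/(2e)\ge1/(4en)$.

*The guarantee $\Omega(\sqrt\alpha)$.* By Theorem 4.3, there is a constant $\alpha_0>0$ such that $\mathsf{Share}\ge\sqrt\alpha/2$ for $\alpha\le\alpha_0$. For larger $\alpha$, the bidders are also $\alpha_0$-strongly regular, so $\mathsf{Share}\ge\sqrt{\alpha_0}/2$.

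*The matching instance.* Let $k=\min\{n,\lfloor1/\sqrt\alpha\rfloor\}$, with $k=n$ if $\alpha=0$. Then $1/k\le\max\{1/n,2\sqrt\alpha\}$, so it suffices to find an instance with share at most $16/k$. Give $n-k$ bidders the value zero. If $k=1$, give the remaining bidder the value one; the share is then at most one.

If $k\ge2$, let $\varepsilon=1/(k^2-1)$, and give bidder $i\le k$ the distribution $F_{\varepsilon,H_i}$ with $H_i=2^{i+1}$. These distributions are $(1/k^2)$-strongly regular, and $1/k^2\ge\alpha$. By Lemma 4.1, every menu and best response satisfy
$$\mathsf{SelRev}\le2+\varepsilon(1+\varepsilon)\,k(k+1)\ln2\le4,\qquad\text{while}\qquad\mathsf{OptRev}\ge\frac k2\cdot2^{-1/(k-1)}\ge\frac k4.\qquad∎$$
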